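# Convergence Time and Capacity of Pulse Coupled Scheduling with Random Initial Phases on Arbitrary Conflict Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pulse coupled oscillator (PCO) scheduling builds a TDMA schedule from the timing of neighbors' beacons. We study its *service level*, the least time per unit of demand given to any slot or guard space. The model has no delays, and the initial phases are independent and uniform. For fixed protocol parameters, on every connected conflict graph with $n$ nodes, the service level is with high probability within an additive $\varepsilon$ of its limit after $O(\varepsilon^{-4}\log^2 n)$ frames. The line network attains this bound, and an adversarial start on the same network needs $\Omega(n^2)$ frames. On $d$-regular graphs with equal demands and $d/\log n\to\infty$, the limit lies with high probability between $(1-o(1))/(ed)$ and $(1+o(1))/d$. The lower value, which is the throughput of slotted ALOHA, is exact when any two nodes have $o(d)$ common neighbors, even if the graph is bipartite. If the nodes instead share a frame origin and know their degrees, a one-frame initialization gives each node of degree $d$ a slot close to $1/(d+1)$.

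**Index terms:** pulse coupled oscillator, desynchronization, scheduling, convergence time, capacity.

## I. Introduction

In 2007 Degesys, Rose, Patel and Nagpal [3] turned the pulse coupling of Mirollo and Strogatz [2] into a medium access protocol, DESYNC. Pagliari, Hong and Scaglione [4] gave each node two timers and a demand, and showed that a fully connected network divides the frame in proportion to the demands. Multi-hop networks were explored largely by experiment in [5]. Ferrari, Scaglione, Gentz and Hong [1] then analyzed the two-timer protocol on two cliques, and on more cliques under conditions on their overlaps and on the firing order.

That work leaves two questions that decide whether the protocol scales. The first is how long a large network takes to organize itself. A rate is derived in [1] for a single clique only, with simulations suggesting that the largest clique sets the rate in general. The second is how much of the frame a node obtains when nobody has arranged a good firing order. In [1] the globally fair schedules are related to minimum colorings, but it is not known whether typical schedules come close to them.

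Known rates for related nonlinear dynamics are polynomial in the size or the diameter of the network. A DESYNC update is a damped step of max-norm matrix balancing, and Schulman and Sinclair [6] bound a variant of that iteration by about $n^2$ updates per node. Amir, Nazarov and Peres [7] show that midrange consensus takes a number of rounds quadratic in the diameter.

For *linear* averaging, Elboim, Peres and Peretz [8] showed that independent initial values reduce the consensus time to order $\log^2 n$. There each state is a weighted average of independent inputs. In PCO scheduling each node follows its nearest neighbors in phase, these change over time, and the limit is the value of a random optimization problem.

We obtain the following results for the delay-free protocol of [1].

1. From independent uniform phases, with high probability, the service level at time $t$ is within $O((t^{-1}\log^2 n)^{1/4})$ of its limit on every connected conflict graph (Theorem 1). The constant depends only on the protocol parameters, and the line network attains the bound (Theorem 2).
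2. We bound the limit from both sides (Theorems 3 and 4). For equal demands and regular graphs of degree $d\gg\log n$, the bounds differ by a factor $e$ and both are attained.
3. With a common frame origin and known degrees, a one-frame initialization removes this factor (Proposition 2).

The main new step is Lemma 2. It uses time reversal to show that no long route in the network is much more crowded than the most crowded cycle. Lemma 1 converts this fact into a rate, by adapting the modulus of continuity argument of [7] and the tug-of-war viewpoint of [9]. The cycle formula for the best schedule with a given order is classical [10], [11]. The constant $e$, and the path counting behind it, appear in precedence-based queues [12], random minimum mean cycles [13] and ballistic deposition [14].

### A. Notation

Time is measured in frames, logarithms are natural, and $\{y\}$ is the fractional part of $y$. The conflict graph $\mathcal G$ is undirected and connected, with $n\ge2$ nodes. Its maximum degree is $\Delta$, and $\rho\le\Delta$ is the spectral radius of its adjacency matrix. The letters $C,c$ denote positive absolute constants. The letters $K,\kappa$ denote positive constants that depend only on the parameters $\beta,\delta,D_{\min}$ defined below. Constants may change from line to line.

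## II. Pulse Coupled Scheduling Model

### A. Scheduling procedure

Node $i$ has a demand $D_i>0$. The guard parameter is $\delta>0$ and the coupling is $\beta\in(0,1)$. The updates depend on the demands only through the ratios $D_i/\delta$, so we normalize:

$$w_i=D_i+\delta,\qquad \max_i w_i=1,\qquad \sigma^2=\beta\delta D_{\min}.$$

Here $D_{\min}=\min_iD_i$, and we also write $w_{\min}=\min_iw_i$.

The state of node $i$ is a pair of reals $s_i\le f_i$. Its *slots* are the intervals $[s_i+m,f_i+m]$, $m\in\mathbb Z$, and its *share* is $\Gamma_i=f_i-s_i$. The timers of [1] are $\Phi_i(t)=\{t-s_i\}$ and $\Psi_i(t)=\{t-f_i\}$. Initially, slots of adjacent nodes are disjoint.

After each of its slots, node $i$ waits for the first start of a neighbor, say at time $S$. Let $P$ be the latest finish of a neighbor's slot before that slot of $i$, computed from the current timers. Writing that slot of $i$ as $[s_i,f_i]$, the update at time $S$ is

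$$
\begin{aligned}
s_i^+&=(1-\beta)s_i+\beta\Big(P+\frac{\delta}{D_i+2\delta}(S-P)\Big),\\
f_i^+&=(1-\beta)f_i+\beta\Big(P+\frac{D_i+\delta}{D_i+2\delta}(S-P)\Big).
\end{aligned}\tag{1}
$$

This is the rule of [1, Sec. III-B], written in firing times. It has three elementary properties.

- **(F1)** The new slot lies in $(P,S)$. Hence slots of adjacent nodes stay disjoint and keep their alternating order.
- **(F2)** Each node updates at most $q=2+1/(1-\beta)$ times in any unit interval. Indeed $S-P\le1$, so an update moves $s_i$ by at most $\beta$, and successive starts are at least $1-\beta$ apart.
- **(F3)** Each node updates in every interval $[u,u+2)$ with $u\ge0$. Otherwise one of its slots finishes in $[u,u+1)$, and by (F1) a neighbor starts less than one frame later, which forces an update.

We write $x_i=\{s_i(0)\}$. In a **random start** the $x_i$ are independent and uniform on $[0,1)$. The initial shares may then be chosen in any way that keeps slots of adjacent nodes disjoint.

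### B. Service level and capacity of a firing order

**Definition 1 (Service level).** $\lambda(t)$ is the largest $\lambda$ such that, at time $t$, every node has $\Gamma_i\ge\lambda D_i$ and slots of adjacent nodes are at least $\lambda\delta$ apart.

The *duration* and *weight* of a walk $\pi=(i_0,\dots,i_L)$ in $\mathcal G$ are

$$T(\pi)=\sum_{k=1}^{L}\{x_{i_k}-x_{i_{k-1}}\},\qquad w(\pi)=\sum_{k=1}^{L}\frac{w_{i_{k-1}}+w_{i_k}}2 .$$

A *path* has no repeated node. A *cycle* is a directed simple cycle, where an edge traversed in both directions also counts. Every walk decomposes into cycles and one path, possibly trivial. The duration of a cycle is a positive integer.

**Definition 2 (Capacity).** $\lambda^\star$ is the minimum of $T(\pi)/w(\pi)$ over all cycles $\pi$.

An edge at a node of weight 1 shows that $\lambda^\star<1$. By (F1), the slots and guard spaces along a cycle always add up to its duration. Applying this to a minimizing cycle gives

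$$\lambda(t)\le\lambda^\star,\qquad \lambda(t)\le\min_i\frac{\Gamma_i(t)}{D_i}\le\lambda^\star+\frac{\delta}{D_{\min}}\big(\lambda^\star-\lambda(t)\big).\tag{2}$$

Thus a bound on $\lambda^\star-\lambda(t)$ also locates the smallest share per unit of demand.

An *event* is the start or the finish of a slot. A *chain* is a sequence of events built from two kinds of steps:

- from the start of a slot of node $i$ to its finish, with weight $D_i$;
- from the finish of a slot to the next start of any chosen neighbor, with weight $\delta$.

The weight of a chain is the sum of the weights of its steps. Its *span* is the time of its last event minus the time of its first. By (F1) the set of chains never changes, and $\lambda(t)$ is the least ratio of span to weight over chains of positive weight.

The start events of a chain of weight $W>0$ trace a walk $\pi$ with $L\ge0$ steps, and

$$\text{initial span}\ \ge T(\pi),\qquad w(\pi)\ge W-2,\qquad L\le W/w_{\min}.\tag{3}$$

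## III. Pulse Coupled Scheduling Convergence Time

### A. Convergence from an arbitrary start

The first lemma says that the protocol removes a bounded initial deficit at a rate that does not depend on the graph.

**Lemma 1.** *Suppose that at time 0 every chain of weight $W$ has span at least $aW-B$, where $B\ge0$. Then for $t\ge16/\sigma^2$,*

$$\lambda(t)\ge a-\frac{6B}{\sigma\sqrt t}.$$

**Proposition 1.** *From every collision-free start, $\lambda(t)$ is nondecreasing and tends to $\lambda^\star$.*

Both are proved in Appendix A.

### B. Convergence from a random start

For an arbitrary start, taking $a=\lambda^\star$ in Lemma 1 can require $B$ of order $n$, because a long path may be more crowded than every cycle. Random phases exclude this on every graph.

**Lemma 2.** *From a random start, with probability at least $1-1/n$, every walk $\pi$ with $L$ steps satisfies*

$$T(\pi)\ge\lambda^\star w(\pi)-C\sqrt{L\log n}.$$

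The proof is in Appendix B. Its idea is that the most crowded path from $u$ to $v$ is about as crowded as the most crowded path from $v$ to $u$, and the two form a closed walk. Combining the lemmas gives the main result.

**Theorem 1.** *For every connected conflict graph and all demands, a random start satisfies, with probability at least $1-1/n$,*

$$0\le\lambda^\star-\lambda(t)\le C\left(\frac{\log^2n}{w_{\min}^2\,\sigma^2\,t}\right)^{1/4}\qquad\text{for all }t>0 .$$

There is also a guarantee for each individual node, in which $n$ does not appear.

**Corollary 1.** *Fix a node $i$ and a time $t\ge1$. Let $\mathcal G'$ be the subgraph induced by the $m$ nodes within $\lceil Kt\rceil$ hops of $i$, and let $\lambda^\star(\mathcal G')$ be its capacity. From a random start, with probability at least $1-1/m$,*

$$\Gamma_i(t)/D_i\ge\lambda^\star(\mathcal G')-K\big(t^{-1}\log^2m\big)^{1/4}.$$

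The proofs are in Appendix C.

### C. Convergence on the line network

With equal demands, the line network has $\lambda^\star=1/2$ for every start. It shows that Theorem 1 has the right order, and that the randomness cannot be dropped.

**Theorem 2.** *Consider a line of $n\ge K$ nodes with equal demands.*

1. *For each $t\in[\log^2n,\,n]$, a random start satisfies $\lambda^\star-\lambda(t)\ge\kappa\,(t^{-1}\log^2n)^{1/4}$ with probability at least $1-2/n$.*
2. *From the start $x_j=\{j/4\}$, we have $\lambda(t)\le1/3$ for all $t\le\kappa n^2$.*

The proof is in Appendix D.

## IV. Pulse Coupled Scheduling Capacity

### A. Capacity from a random start

**Theorem 3.** *Let $H=e\rho+3\log n+1$. For every connected conflict graph and all demands, a random start satisfies, with probability at least $1-1/n$,*

$$\lambda(t)\ge\frac1H\left(1-\frac{36\log n}{\sigma\sqrt t}\right)\qquad\text{for all }t>0 .$$

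*On the same event $\lambda^\star\ge1/H$.*

**Theorem 4.** *Consider a sequence of networks with equal demands and random starts. Suppose each contains a subgraph of minimum degree at least $d$, where $d/\log n\to\infty$. With probability tending to 1:*

1. *$\lambda^\star\le(1+o(1))/d$.*
2. *If any two nodes have $o(d)$ common neighbors in that subgraph, then $\lambda^\star\le(1+o(1))/(ed)$.*

The proofs are in Appendices E and F.

For $d$-regular graphs with equal demands and $d/\log n\to\infty$, the two theorems give, with probability tending to 1,

$$\frac{1-o(1)}{ed}\le\lambda^\star\le\frac{1+o(1)}{d}.\tag{4}$$

A single clique attains the upper value. Graphs with few common neighbors attain the lower value, and by Theorem 3 they come within a factor $1-\varepsilon-o(1)$ of it in $O(\varepsilon^{-2}\sigma^{-2}\log^2n)$ frames. For comparison, slotted ALOHA with a common access probability gives each node at best $\max_p p(1-p)^d\sim1/(ed)$.

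*Remark 1.* The chromatic number plays no role in (4). The incidence graph of a projective plane is regular and bipartite, and any two nodes have at most one common neighbor. A 2-coloring achieves service level $1/2$, while a random start achieves $(1+o(1))/(ed)$. On these graphs the global proportional fairness criterion of [1] typically fails by an unbounded factor.

*Remark 2.* By Theorems 1 and 3, with probability at least $1-2/n$,

$$\lambda(t)\ge(1-\varepsilon)\lambda^\star\qquad\text{for all }t\ge K\varepsilon^{-4}(\Delta+\log n)^4\log^2n .$$

If each node lies in a bounded number of maximal cliques, this time is polynomial in the size of the largest clique and in $\log n$. This supports the simulation finding of [1] for the service level under random starts. Theorem 2 shows that the finding fails for arbitrary starts.

### B. Capacity from a synchronized start

Suppose the nodes share a frame origin, as PCO synchronization is meant to provide, and node $i$ knows its degree $d_i$. Fix $\varepsilon\in(0,1)$ and spend one frame as follows.

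Node $i$ independently draws $\ell_i$ uniformly from $\big(\frac{1-\varepsilon}{d_i+1},\frac1{d_i+1}\big)$. It starts a timer at the origin and resets it whenever a neighbor fires. It fires once, at the first time $F_i$ at which the timer reaches $\ell_i$. This is a graph version of the moving knife of Dubins and Spanier [15].

**Proposition 2.** *Let $\delta<(1-\varepsilon)/(\Delta+1)$. Run (1) with the unnormalized demands $D_i=\ell_i-\delta$ and the initial slots $[F_i-D_i,F_i]$. Almost surely the schedule is collision free, and for all $i$ and $t$,*

$$\Gamma_i(t)\ge\frac{1-\varepsilon}{d_i+1}-\delta .$$

The proof is in Appendix G. Cliques show that $1/(d_i+1)$ cannot be improved. Without a common origin, earlier single-slot algorithms [16], [17] guarantee about $1/(2\hat d_i+2)$, where $\hat d_i$ is the largest degree in the neighborhood of $i$. The share $(1-\varepsilon)/(d_i+1)$ was obtained in [18] with many slots per frame.

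## V. Conclusions

From random phases and with fixed parameters, PCO scheduling approaches its final service level to any fixed additive accuracy in $O(\log^2 n)$ frames on every connected conflict graph. On regular graphs of large degree with equal demands, that level is within a factor $e$ of slotted ALOHA, however few colors the graph needs.

We have not treated propagation delays or stale measurements of the predecessor. We have not shown that the shares of nodes away from the bottleneck settle equally fast. It also remains open whether the factor $(\Delta+\log n)^4$ in Remark 2 can be removed on all graphs.

## Appendix

### A. Proof of Lemma 1 and Proposition 1

Fix a trajectory, a time $t$, and a one-step chain of weight $W_0\le1$. We undo the updates in $[0,t]$ one at a time, from last to first, and modify the chain at random as we go. Each modification has two properties:

- **(a)** The span of the chain after the update is at least the expected span of the modified chain before the update.
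- **(b)** The change in weight has mean zero and absolute value at most 2.

Consider an update of node $i$, and put $h=D_i+2\delta$.

*Case 1: the chain has weight zero, or neither of its ends belongs to $i$.* Keep the chain. The update does not affect its span.

*Case 2: the chain is a single slot of $i$.* By (1),

$$\Gamma_i^+=(1-\beta)\Gamma_i+\beta\frac{D_i}{h}(S-P).$$

Keep the chain with probability $1-\beta$. With probability $\beta D_i/h$, extend it on both sides to events attaining $P$ and $S$, which gives weight $h$. Otherwise replace it by a single event. Then (a) and (b) hold, and the change in weight has variance $2\beta\delta D_i\ge\sigma^2$.

*Case 3: all other chains.* Suppose the last event belongs to a slot of $i$, and let $P,S$ refer to that slot. The chain enters the slot from the finish $z$ of a neighbor, whose time is at most $P$. Let $u\in\{\delta,D_i+\delta\}$ be the weight of the part after $z$. By (1), the target of the last event is $(1-u/h)P+(u/h)S$. Modify this end as follows:

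- with probability $1-\beta$, keep it;
- with probability $\beta u/h$, extend the chain to an event attaining $S$, adding weight $h-u$;
- with probability $\beta(1-u/h)$, cut the chain back to $z$, removing weight $u$.

The updated time of the last event is at least the expected old time of the modified last event. The change in weight has absolute value at most 1, mean zero, and variance $\beta u(h-u)=\beta\delta w_i\ge\sigma^2$.

If the first event belongs to $i$, apply the mirror-image rule to it, independently. Its updated time is then at most the expected old time of the modified first event. If both ends belong to $i$, they lie in different slots, and a whole slot of a neighbor survives both cuts. The result is therefore a chain, and (a) and (b) hold.

Let $W$ be the weight of the final chain. Iterating (a) and (b) gives

$$\text{span at time }t\ \ge\ \mathbb E[\text{initial span of the final chain}],\qquad \mathbb EW=W_0.\tag{5}$$

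We next show that for $t\ge16/\sigma^2$,

$$\mathbb P(W>0)\le\frac{6W_0}{\sigma\sqrt t}.\tag{6}$$

Put $R=\sigma\sqrt t/2\ge2$, and stop the weight martingale when it first reaches $R$ or more. This happens with probability at most $W_0/R$. The stopped martingale lies in $[0,R+2]$, so its second moment is at most $(R+2)W_0$. The same bound therefore holds for the expected sum of its conditional variances.

Suppose it is never stopped and $W>0$. By (F3), Case 2 or Case 3 occurs in each of the $\lfloor t/2\rfloor\ge t/4$ intervals $[2k,2k+2)\subset[0,t]$. The conditional variances then sum to at least $\sigma^2t/4=R^2$. Markov's inequality gives

$$\mathbb P(W>0)\le\frac{W_0}R+\frac{(R+2)W_0}{R^2}\le\frac{3W_0}R,$$

which is (6).

By hypothesis, the final chain has initial span at least $aW-B\,\mathbf 1_{\{W>0\}}$. Now (5) and (6) prove Lemma 1.

For Proposition 1, applying (5) between any two times shows that $\lambda(t)$ is nondecreasing. Decomposing a walk into cycles and a path gives $T(\pi)\ge\lambda^\star(w(\pi)-n)$. By (3), Lemma 1 applies with $a=\lambda^\star$ and $B=n+2$. With (2), this proves $\lambda(t)\to\lambda^\star$. ∎

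We record one more estimate for later use. Let $M$ be the number of updates at which the chain changes. On entering a unit interval, and after each change, (F2) shows that the chain stays fixed for the rest of that interval with conditional probability at least $(1-\beta)^{2q}$. So $M$ is stochastically dominated by a sum of $\lfloor t\rfloor+1$ independent geometric variables. For $t\ge1$ it follows that

$$\mathbb EM\le Kt,\qquad \mathbb E\big[(1+2M)\mathbf 1_{\{M>Kt\}}\big]\le Ke^{-t}.\tag{7}$$

### B. Proof of Lemma 2

We use Talagrand's inequality [19, Thm. 4.1.1]. In a product probability space, define

$$d(x,\mathcal A)=\sup_{\alpha\ge0,\ \|\alpha\|_2=1}\ \inf_{y\in\mathcal A}\ \sum_{i:\,x_i\ne y_i}\alpha_i .$$

Then $\mathbb P(\mathcal A)\,\mathbb P(d(x,\mathcal A)\ge r)\le e^{-r^2/4}$ for every event $\mathcal A$ and every $r\ge0$.

Fix $\theta\in\{0,1/n,\dots,(n-1)/n\}$, an integer $1\le L<n$, and nodes $u,v$ joined by a path with $L$ steps. Let $Z_{uv}$ be the minimum of $T(\pi)-\theta w(\pi)$ over all such paths from $u$ to $v$.

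*Concentration.* Put $h=2r\sqrt{L+1}$ and let $b$ be real. Suppose two phase vectors satisfy $Z_{uv}(x)\le b-h$ and $Z_{uv}(y)\ge b$. Let $\pi$ be optimal for $x$. Its duration under $y$ exceeds its duration under $x$ by at least $h$.

Each phase enters at most two terms of $T(\pi)$, and each term lies in $[0,1)$. Hence $x$ and $y$ differ on at least $h/2$ nodes of $\pi$. Taking $\alpha_i=(L+1)^{-1/2}$ on $\pi$ gives $d(x,\{Z_{uv}\ge b\})\ge r$. Therefore

$$\mathbb P(Z_{uv}\ge b)\,\mathbb P(Z_{uv}\le b-h)\le e^{-r^2/4}.$$

Let $m_{uv}$ be the smallest median of $Z_{uv}$. The choices $b=m_{uv}$ and $b=m_{uv}+h$ give

$$\mathbb P(|Z_{uv}-m_{uv}|\ge h)\le4e^{-r^2/4}.$$

Take $r^2=28\log n$. There are at most $n^4$ tuples $(u,v,L,\theta)$. So with probability at least $1-4n^{-3}\ge1-1/n$, we have $|Z_{uv}-m_{uv}|<h$ for all of them. Assume this from now on.

*Time reversal.* The map $x\mapsto-x \pmod 1$ preserves the law of the phases. It turns the duration of a path into the duration of its reversal, and the two have the same weight. Thus $Z_{uv}$ and $Z_{vu}$ have the same law. It follows that $m_{uv}=m_{vu}$, and so

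$$|Z_{uv}-Z_{vu}|\le2h .$$

*Closing the walk.* Choose the grid value with $\lambda^\star-1/n<\theta\le\lambda^\star$. This random choice is allowed because the estimates hold for all grid values at once. The optimal paths from $u$ to $v$ and from $v$ to $u$ form a closed walk, which decomposes into cycles. Hence $Z_{uv}+Z_{vu}\ge0$, and so $Z_{uv}\ge-h$.

Every path with $L$ steps therefore satisfies

$$T(\pi)-\lambda^\star w(\pi)\ge-h-\frac{w(\pi)}n\ge-h-1\ge-C\sqrt{L\log n}.$$

Erasing a cycle from a walk increases neither $T-\lambda^\star w$ nor the number of steps. The bound thus extends to all walks. ∎

### C. Proof of Theorem 1 and Corollary 1

Work on the event of Lemma 2, and let $0<\varepsilon\le1$. By (3) and the arithmetic-geometric mean inequality, every chain of weight $W$ has initial span at least

$$\lambda^\star(W-2)-C\sqrt{\frac{W\log n}{w_{\min}}}\ \ge\ (\lambda^\star-\varepsilon)W-\frac{C\log n}{\varepsilon\,w_{\min}}.\tag{8}$$

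Given $t$, set $\varepsilon^2=\log n/(w_{\min}\sigma\sqrt t)$. If $\varepsilon\ge1/3$, the theorem follows from $\lambda^\star<1$. Otherwise $\sigma\sqrt t>9\log2>4$, and Lemma 1 gives $\lambda(t)\ge\lambda^\star-C\varepsilon$. Together with (2), this proves Theorem 1.

For the corollary, apply Lemma 2 to $\mathcal G'$. This is legitimate because the statement of that lemma is unchanged when the weights are rescaled. Define $\varepsilon$ with $m$ in place of $n$. Since $\lambda^\star(\mathcal G')\le K$, we may assume $\varepsilon<1/3$. As in (8), chains inside $\mathcal G'$ have initial span at least $aW-B$, where $a=\lambda^\star(\mathcal G')-\varepsilon$ and $B=K\varepsilon^{-1}\log m$.

Run the construction of Appendix A in $\mathcal G$, starting from a slot of $i$. Each change moves an end by at most one hop. So the final chain lies in $\mathcal G'$ when $M\le Kt$. In all cases its span is nonnegative and $W\le1+2M$. By (5)–(7),

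$$\Gamma_i(t)\ge aD_i-\frac{6BD_i}{\sigma\sqrt t}-Ke^{-t},$$

which gives the claim. ∎

### D. Proof of Theorem 2

*A displacement bound.* Suppose every chain of weight $W$ has initial span at least $W/2-g(W)$, where $g\ge0$ is concave and nondecreasing. Write $z(t)$ for the time that the state at time $t$ assigns to an event $z$. We claim that for $t\ge1$,

$$|z(t)-z(0)|\le1+g(K\sqrt t).\tag{9}$$

Take the infinite chain that begins at $z$ and alternates between the node of $z$ and one fixed neighbor. It advances one frame for each 2 units of weight. So its event at weight $y$ from $z$ has initial time at most $z(0)+y/2+1$.

Undo the updates as in Appendix A, applying the rule of Case 3 to the first event of this chain. If $\zeta$ is the final first event, then $z(t)\le\mathbb E\,\zeta(0)$.

The net weight removed from the front is a martingale that starts at 0 and has increments of size at most 1. Let $Y$ be its final value and $\bar Y$ its running maximum. The argument for (7) gives $\mathbb EY^2\le Kt$. Doob's inequality then gives $\mathbb E\bar Y\le K\sqrt t$.

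The final chain consists of a finite chain of weight $\bar Y-Y$, followed by the original chain from weight $\bar Y$ onward. Therefore

$$\zeta(0)\le z(0)+\frac{\bar Y}2+1-\frac{\bar Y-Y}2+g(\bar Y-Y).$$

Since $\mathbb EY=0$, Jensen's inequality gives $z(t)-z(0)\le1+g(K\sqrt t)$. The mirror-image argument, with an infinite chain ending at $z$, completes the proof of (9).

*Part 2.* The choice $g(W)=W/2$ is always valid. The chain along the whole line, from start to start, has weight $n-1$ and initial span $(n-1)/4$. By (9),

$$\lambda(t)\le\frac14+\frac{K\sqrt t}{n-1}\qquad(t\ge1).$$

Monotonicity of $\lambda$ covers $t<1$.

*Part 1.* On the event of Lemma 2 we may take $g(W)=1+C\sqrt{W\log n}$. Every event then moves by at most $K_1t^{1/4}\sqrt{\log n}$, where $K_1$ depends only on the protocol parameters.

The increments $\{x_{j+1}-x_j\}$ are independent and uniform. A sum of $j\ge1$ of them is at most $j/2-\sqrt j/4$ with probability at least an absolute constant $p\in(0,1/4]$. Indeed, this probability is positive for each $j$ and has a positive limit by the central limit theorem.

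Let $k=\lceil A\sqrt t\rceil\ge\log n$, where $A\ge1$ is chosen below. Split a block of $k$ increments into $m=\lfloor\log n/(4\log(1/p))\rfloor$ parts, each of length at least $k/(2m)$. With probability at least $p^m\ge n^{-1/4}$, every part has the deficit above. The sum of the block is then at most $k/2-c_0\sqrt{k\log n}$, with $c_0>0$ absolute.

Since $t\le n$, the line contains at least $\sqrt n/(3A)$ disjoint blocks when $n$ is large. With probability at least $1-1/n$, one of them has this deficit.

Choose $A=\max\{1,(4K_1/c_0)^2\}$. The chain along that block has weight $k$, and its span at time $t$ is at most $k/2-(c_0/2)\sqrt{k\log n}$. Hence

$$\lambda(t)\le\frac12-\frac{c_0}2\sqrt{\frac{\log n}k}\le\frac12-\kappa\Big(\frac{\log^2n}t\Big)^{1/4}.\qquad∎$$

### E. Proof of Theorem 3

Put $b=3\log n$. Along a fixed path with $L$ steps, the increments are independent and uniform. So

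$$\mathbb P(T(\pi)\le\tau)\le\frac{\tau^L}{L!}\le\Big(\frac{e\tau}L\Big)^L .$$

If $\mathbf A$ is the adjacency matrix, there are at most $\mathbf 1^{T}\mathbf A^L\mathbf 1\le n\rho^L$ such paths. For $L>b$, take $\tau=(L-b)/(e\rho)$. The probability that some path with $L$ steps has duration at most $\tau$ is then at most $n(1-b/L)^L\le n^{-2}$. Summing over $L<n$, with probability at least $1-1/n$ every path satisfies

$$L\le e\rho\,T(\pi)+b .$$

A cycle has $T\ge1$, and removing its last step leaves a path. Thus every cycle satisfies $L\le e\rho T+b+1\le HT$. By decomposition, every walk satisfies $w(\pi)\le L\le HT(\pi)+b$.

By (3), Lemma 1 applies with $a=1/H$ and $B=(b+2)/H\le6(\log n)/H$. This gives the stated bound for $t\ge16/\sigma^2$. For smaller $t$ the bound is negative and holds trivially. ∎

### F. Proof of Theorem 4

Consider a branching process that starts from one ancestor, in which each individual has children at the times of a unit-rate Poisson process. Let $Y_k$ be the first birth time in generation $k$. Kingman's theorem [20] gives $Y_k/k\to1/e$ almost surely. The line of first children bounds $Y_k$ by a sum of $k$ unit exponentials, so the means also converge.

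Let $Y_{k,b}$ be the same time when each individual keeps only its first $b$ children. By dominated convergence, $\mathbb EY_{k,b}\to\mathbb EY_k$ as $b\to\infty$.

Fix $\eta\in(0,1/20)$, and fix $k,b$ so that $\mathbb EY_{k,b}\le ak$. For Part 1 take $a=k=b=1$. For Part 2 take $a=(1+\eta)/e$ and $k,b$ large enough.

Work inside the given subgraph, and designate $d$ neighbors of each node. Put $d'=\lfloor(1-4\eta)d\rfloor$. Fix a node $v$, and say that node $u$ *rings* at time

$$E_u=-\log\big(1-\{x_u-x_v\}\big).$$

For $u\ne v$ these times are independent unit exponentials. A path from $v$ along which the ringing times increase has duration at most its last ringing time.

*Building a path.* We proceed in stages, the first of which starts at $v$ at time 0. In each stage the current node is the ancestor of a tree.

When an individual of generation less than $k$ is born, give it a pool of $d'+b$ designated neighbors. These must not have rung yet and must belong to no other pool of this stage. Its children are the first $b$ members of the pool to ring. If a pool cannot be filled, complete it with fictitious nodes that have fresh exponential clocks.

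The stage ends at the first birth in generation $k$. Append the ancestry of that individual to the path, and start the next stage from it.

By memorylessness and the disjointness of the pools, the waiting times for successive children are independent exponentials with rates at least $d'$. Given the past, the length of a stage is thus stochastically dominated by $Y_{k,b}/d'$.

The variable $Y_{k,b}$ has a finite exponential moment. By a Chernoff bound, with probability $1-e^{-\Omega(d)}$, the first $m=\lceil\eta d/k\rceil$ stages take total time at most

$$(1+\eta)\,\frac{akm}{d'}\le2\eta .$$

*No fictitious node is needed.* By another Chernoff bound, with probability $1-ne^{-\Omega(d)}$, no node has more than $3\eta d$ designated neighbors that ring by time $2\eta$. In Part 1 each stage has a single pool. In Part 2 it has a bounded number of pools, so the other pools exclude only $o(d)$ neighbors of any individual. In both cases, for large $d$, every pool is filled with real nodes.

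*Closing the walk.* Since $d/\log n\to\infty$, we may take a union bound over $v$. With probability tending to 1, every node of the subgraph starts a path in the subgraph with $km$ steps and duration at most $(1+\eta)akm/d'$.

Follow these paths one after another until a starting node repeats. With equal demands, the weight of a walk is its number of steps. The resulting closed walk therefore shows that $\lambda^\star\le(1+\eta)a/d'$. Since $\eta$ is arbitrary, both parts follow. ∎

### G. Proof of Proposition 2

The timer of node $i$ is reset at most $d_i$ times, each time after running for at most $\ell_i$. Hence

$$\ell_i\le F_i\le(d_i+1)\ell_i<1 .$$

Tracing back the last resets writes $F_i$ as $\ell_i$ plus a sum of distinct values $\ell_j$ of nodes that fired earlier. Almost surely, different sets of nodes have different sums. A tie $F_i=F_j$ with $i\ne j$ would then place $j$ among the nodes that fired before $i$, which is impossible. So almost surely there are no ties.

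Let $i$ and $j$ be adjacent, with $F_j<F_i$. The firing of $j$ resets $i$, so $F_j\le F_i-\ell_i$. The two guard spaces between their slots are

$$(F_i-D_i)-F_j\ge\delta,\qquad(1+F_j-D_j)-F_i\ge\delta .$$

The schedule is thus collision free, with service level 1 for the unnormalized demands. Monotonicity of the service level does not depend on the normalization. Proposition 1 therefore gives $\Gamma_i(t)\ge D_i=\ell_i-\delta$ for all $t$. ∎
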